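\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\Aff}{\mathbb A}
\newcommand{\one}{\mathbf 1}
\newcommand{\MGL}{\mathrm{MGL}}
\newcommand{\SH}{\mathrm{SH}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Complex Weak Phase Retrieval]{The Minimal Number of Vectors for Complex Weak Phase Retrieval}
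\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak phase retrieval in $\RR^m$ is known to require at least $2m-2$ vectors. We study the same question in $\CC^m$. Let $\alpha$ be the number of ones in the binary expansion of $m-1$. We prove three results:
(1) Weak phase retrieval in $\CC^m$ requires at least $4m-2-3\alpha$ vectors, or projections of any ranks;
(2) It can always be done with $4m-4-\alpha$ vectors;
(3) If $m=2^k+1$, the minimal number is exactly $4m-5$, one less than for phase retrieval.
We also give explicit frames attaining this minimum, and ten explicit vectors which do weak phase retrieval in $\CC^4$.
\end{abstract}

\maketitle

\section{Introduction}

Detectors in optics and crystallography record the size of a linear measurement but not its phase. Balan, Casazza and Edidin~\cite{BCE} posed the resulting recovery problem for finite frames and showed that phase retrieval in $\RR^m$ takes exactly $2m-1$ vectors. In $\CC^m$ the known bounds involve the number $\alpha=\alpha(m-1)$ of ones in the binary expansion of $m-1$. It is known that $4m-4$ vectors suffice~\cite{BH,CEHV}, that this number is minimal for $m=2^k+1$~\cite{CEHV}, and that $4m-2\alpha-O(1)$ vectors are always necessary~\cite{HMW}. Frames with $4m-5$ vectors have been found for $m=4$ and $m=6$~\cite{Vi,Ki}, and for $m=4$ this is minimal~\cite{HK}. If arbitrary Hermitian forms are allowed as measurements, then $4m-3-\alpha$ of them suffice~\cite{WX}.

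\textit{Weak phase retrieval}, introduced in~\cite{BCNT}, asks for less. Two signals with the same measurements need only have the same phases, up to a common factor, at the coordinates where neither vanishes. The main theorem of Botelho-Andrade, Casazza, Ghoreishi, Jose and Tremain~\cite{BCGJT} says that in $\RR^m$ this still requires $2m-2$ vectors, so at most one vector is saved. The real theory was developed further in~\cite{ACRHD,CA}. These arguments split the frame into two parts according to the signs of the measurements, which is not possible over $\CC$. The lower bounds of~\cite{HMW,WX} do not apply either, since they need the measurements to embed a projective space.

In this paper we treat the complex case. For $m\ge2$, let $w(m)$ be the least number of vectors which do weak phase retrieval in $\CC^m$. We will prove that
\begin{equation}\label{E:main}
4m-2-3\alpha\ \le\ w(m)\ \le\ 4m-4-\alpha .
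\end{equation}
So $4m-w(m)$ has the order of $\alpha(m-1)$ in every dimension. For $\alpha=1$ the two sides agree, and
\[ w(m)=4m-5\qquad\text{whenever } m=2^k+1 . \]
In these dimensions weak phase retrieval saves exactly one vector. This is the complex counterpart of the bound in~\cite{BCGJT}, together with its sharpness. For $\alpha\ge2$ the two sides of~\eqref{E:main} differ by $2\alpha-2$, and we do not determine the exact value.

Section~\ref{s:prelim} contains the definitions and two basic lemmas. The lower bound is proved in Section~\ref{s:lower}, first for $m=2^k+1$ by B\'ezout's theorem, and then for all $m$ by stable homotopy theory. The upper bound, which is elementary, is proved in Section~\ref{s:upper}. Explicit frames are given in Section~\ref{s:examples}. A reader interested only in the exact value needs just Section~\ref{s:prelim}, Theorem~\ref{T:dyadic} and Example~\ref{Ex:chirp}.

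\section{Preliminaries}\label{s:prelim}

Throughout, $m\ge2$, $N=m-1$, and $\alpha$ is the number of ones in the binary expansion of $N$. Inner products and Hermitian forms are linear in the first variable. For $J\subset[m]=\{1,\dots,m\}$, we write $\Pi_J$ for the projection of $\CC^m$ onto the coordinates in $J$.

\begin{definition}[\cite{BCNT,BCGJT}]
Vectors $x,y\in\CC^m$ {\bf weakly have the same phase} if for some $|\theta|=1$ we have $x_a/|x_a|=\theta\, y_a/|y_a|$ whenever $x_ay_a\neq0$. A family $\{\phi_i\}_{i=1}^n$ does {\bf weak phase retrieval} if $x$ and $y$ weakly have the same phase whenever
\[ |\langle x,\phi_i\rangle|=|\langle y,\phi_i\rangle|\quad\text{for all } i\in[n]. \]
It does {\bf phase retrieval} if these equations force $x=\theta y$ for some $|\theta|=1$.
\end{definition}

Our lower bounds hold for a wider class of measurements.

\begin{definition}
Positive semidefinite operators $\{A_i\}_{i=1}^n$ on $\CC^m$ do {\bf weak phase retrieval} if $x$ and $y$ weakly have the same phase whenever $\langle A_ix,x\rangle=\langle A_iy,y\rangle$ for all $i\in[n]$.
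\end{definition}

Vectors correspond to $A_i=\phi_i\phi_i^*$. Orthogonal projections give weak phase retrieval by projections, as in~\cite{ACRHD}. The next two lemmas are complex versions of observations in~\cite{BCGJT} and~\cite{ACRHD}, respectively.

\begin{lemma}\label{L:disjoint}
Orthogonal vectors which weakly have the same phase are disjointly supported.
\end{lemma}

\begin{proof}
We have $0=\langle x,y\rangle=\theta\sum_a|x_a||y_a|$.
\end{proof}

\begin{lemma}\label{L:span}
If $\{A_i\}_{i=1}^n$ does weak phase retrieval, then $A=\sum_iA_i$ is positive definite. In particular, vectors doing weak phase retrieval form a frame.
\end{lemma}

\begin{proof}
Let $Az=0$, so that $A_iz=0$ for all $i$. Choose $x\perp z$ with $\|x\|=\|z\|$. Then $x+z$ and $x-z$ are orthogonal and have the same measurements. By Lemma~\ref{L:disjoint}, $x_a^2=z_a^2$ for all $a$. Replacing $z$ by $iz$ gives $x_a^2=-z_a^2$. Hence $z=0$.
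\end{proof}

We give the space of complex $m\times m$ matrices the real structure $Q\mapsto Q^*$, so that its real points are the Hermitian matrices. We will need the following result.

\begin{theorem}[\cite{CEHV}]\label{T:CEHV}
The projective variety of complex $m\times m$ matrices of rank at most two is irreducible of dimension $4m-5$. If $m=2^k+1$, then its degree is odd, and the least number of vectors doing phase retrieval in $\CC^m$ is $4m-4$.
\end{theorem}

\section{Lower Bounds for Weak Phase Retrieval}\label{s:lower}

By Lemma~\ref{L:disjoint}, an orthogonal pair with equal measurements is supported on $J$ and $J^c$ for some $J\subset[m]$. There are only finitely many $J$, so one $J$ serves for a whole irreducible algebraic family of such pairs. Within that family, the two members of a pair can never be exchanged. Both proofs in this section rest on this fact.

\subsection{The Case $m=2^k+1$}

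In~\cite{CEHV}, the odd degree is used to find one ambiguous pair. We use it to find an irreducible curve of them.

\begin{theorem}\label{T:dyadic}
If $m=2^k+1$ and $\{A_i\}_{i=1}^n$ does weak phase retrieval in $\CC^m$, then $n\ge4m-5$.
\end{theorem}

\begin{proof}
Suppose not. After adding zero operators we may assume $n=4m-6$. Let $\Gamma_0$ be the variety in Theorem~\ref{T:CEHV}. We construct irreducible varieties $\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_n$, each of odd degree and invariant under $Q\mapsto Q^*$, so that $\dim\Gamma_i=4m-5-i$ and $\tr(A_iQ)=0$ on $\Gamma_i$.

Given $\Gamma_{i-1}$, cut it by the real hyperplane $\tr(A_iQ)=0$. If this form already vanishes on $\Gamma_{i-1}$, use instead any real hyperplane not containing $\Gamma_{i-1}$. By B\'ezout's theorem, the degrees of the components of the intersection, counted with multiplicity, have an odd sum. Conjugation permutes the components and preserves degrees and multiplicities. So some invariant component has odd degree, and we call it $\Gamma_i$.

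Now $\Gamma=\Gamma_n$ is a real curve of odd degree, so every real hyperplane contains a real point of $\Gamma$. Since any finite set is missed by some real hyperplane, $\Gamma$ has infinitely many real points. Each is represented by a nonzero Hermitian $Q$ of rank at most two with $\tr(A_iQ)=0$ for all $i$. By Lemma~\ref{L:span}, $Q$ is not semidefinite. So $Q=uu^*-vv^*$, where $u,v$ are nonzero, orthogonal, and have the same measurements. By Lemma~\ref{L:disjoint}, there is a $J\subset[m]$ with
\[ Q=\Pi_JQ\Pi_J+\Pi_{J^c}Q\Pi_{J^c},\quad \rank(\Pi_JQ\Pi_J)\le1,\quad \rank(\Pi_{J^c}Q\Pi_{J^c})\le1. \]
One $J$ occurs for infinitely many points. These conditions are algebraic and $\Gamma$ is an irreducible curve, so for this $J$ they hold on all of $\Gamma$.

Every real point $Q$ of $\Gamma$ has rank two. Hence $\Pi_JQ\Pi_J$ is Hermitian of rank exactly one, and has nonzero trace. So the real hyperplane $\tr(\Pi_JQ)=0$ contains no real point of $\Gamma$, a contradiction.
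\end{proof}

\subsection{The General Case}

We now replace the parity of a degree by the Adams filtration of an Euler class. First we fix the spaces involved.

Let $X$ be the affine variety of pairs $(P,P')$ of $m\times m$ idempotents of rank one with $PP'=P'P=0$. We regard it as a variety over $\RR$, with conjugation $(P,P')\mapsto(P^*,P'^*)$. It is smooth, since its complex points form a single $GL_m(\CC)$-orbit. The group $C_2=\{1,\tau\}$ acts freely by $\tau(P,P')=(P',P)$. The set $F=X(\RR)$ is the manifold of ordered pairs of orthogonal lines in $\CC^m$, and $Y=F/C_2$ is a closed manifold of dimension $4N-2$. For $J\subset[m]$ put
\[ D_J=\{(P,P')\in X:\ P=\Pi_JP\Pi_J,\ P'=\Pi_{J^c}P'\Pi_{J^c}\}. \]
This is a closed subvariety over $\RR$, and $D_J\cap\tau D_J$ has no complex points.

\begin{definition}
A morphism $s:X\to\Aff^r$ over $\RR$ is {\bf admissible} if $s\circ\tau=-s$ and every real zero of $s$ lies in some $D_J$.
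\end{definition}

\begin{lemma}\label{L:admissible}
If $\{A_i\}_{i=1}^n$ does weak phase retrieval, then there is an admissible morphism $X\to\Aff^{n-1}$.
\end{lemma}

\begin{proof}
With $A=\sum_iA_i$, put
\[ s_i(P,P')=\tr(A_iP)\tr(AP')-\tr(A_iP')\tr(AP), \]
and let $s=(s_1,\dots,s_{n-1})$. Clearly $s\circ\tau=-s$. Since $\sum_{i=1}^ns_i=0$, all the $s_i$ vanish at a real zero $(uu^*,vv^*)$ of $s$. By Lemma~\ref{L:span} we may form the vectors $u/\langle Au,u\rangle^{1/2}$ and $v/\langle Av,v\rangle^{1/2}$. They are orthogonal and have the same measurements, so Lemma~\ref{L:disjoint} applies.
\end{proof}

The next lemma describes the whole zero set, including its complex points. All subvarieties are taken over $\RR$ and are reduced.

\begin{lemma}\label{L:strata}
Let $Z$ be the zero set of an admissible morphism. There are $\tau$-invariant closed subvarieties $Z=Z_0\supset Z_1\supset\dots\supset Z_b=\emptyset$ so that each $W_i=Z_i\setminus Z_{i+1}$ is smooth, affine and equidimensional, and is of one of the following types:
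\begin{enumerate}
\item[(a)] $W_i=W\sqcup\tau W$ for an open and closed subvariety $W$ of $W_i$;
\item[(b)] $W_i$ has no real points.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $Z_i\ne\emptyset$, take a component $B$ of $Z_i$, irreducible over $\RR$. Take a nonempty smooth affine open set $W\subset B$ which meets no other component. If $\tau B\ne B$, put $W_i=W\sqcup\tau W$.

If $\tau B=B$, put $W_i=W\cap\tau W$. Suppose $W_i$ had a real point. This is a smooth point of $B$, so by the implicit function theorem $B(\RR)$ would be Zariski dense in $B$. Then $B\subset D_J$ for some $J$, and so $B=\tau B\subset D_J\cap\tau D_J=\emptyset$. Hence $W_i$ is of type (b).

In both cases put $Z_{i+1}=Z_i\setminus W_i$. The process stops because $Z$ is Noetherian.
\end{proof}

We will work in the stable $\infty$-category $\SH(\RR)$ of motivic spectra over $\RR$, with unit $\one$. We omit $\Sigma^\infty$ from the notation. Let $\MGL$ be the algebraic cobordism spectrum and let $I$ be the fiber of $\one\to\MGL$. We use the following known facts.

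\begin{enumerate}
\item[(M1)] If $W\subset U$ is a closed embedding of smooth varieties with normal bundle $\nu$, then $U/(U\setminus W)$ is equivalent to the Thom space $\Th(\nu)$~\cite{MV}. This is a compact object. It lies in the image of the left adjoint of the pullback $\SH(\RR)\to\SH(W)$.
\item[(M2)] $\MGL$ has Thom isomorphisms, and $\MGL\wedge\MGL\simeq\MGL[b_1,b_2,\dots]$ with $b_i$ in bidegree $(2i,i)$; see~\cite{Ho}. Hence $I^{\wedge a}\wedge\MGL$ is a direct sum of spectra $\Sigma^{2q-a,q}\MGL$.
\item[(M3)] If $V$ is smooth and projective, then $V_+$ is dualizable with dual $\Th(-TV)$~\cite[Lemma 2.5]{BKWX}.
\item[(M4)] If $V$ is smooth over $\RR$, then $\MGL^{p,q}(V)=0$ for $p>2q$~\cite[Theorem B.1]{BKWX}.
\item[(M5)] Real realization is a colimit preserving symmetric monoidal functor from $\SH(\RR)$ to spectra. It sends $V_+$ to $V(\RR)_+$ for smooth $V$, and sends $\MGL$ to the unoriented cobordism spectrum $MO$~\cite{Ba,Bn}.
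\end{enumerate}

Let $\sigma$ be the real sign representation of $C_2$ and let $L$ be the complex line bundle on $Y$ associated with $\sigma\otimes\CC$. Let $\xi\in ku^2(Y)$ be the Euler class of $L$ in connective complex $K$-theory. Recall that a map of spectra has {\bf Adams filtration} at least $j$ if it factors through a composite of $j$ maps, each of which is zero in mod $2$ homology.

The following proposition is the key step. Its proof discards varieties without real points. This device, and its connection with the Adams filtration, appear in Tanania's work on real isotropic spectra~\cite{Ta}, which follows ideas of Vishik. We need only (M1)--(M5).

\begin{proposition}\label{P:filtration}
Let $s:X\to\Aff^r$ be admissible, and let $r+j=2\ell$ with $j\ge0$. Then $\xi^\ell:Y_+\to\Sigma^{2\ell}ku$ has Adams filtration at least $j$.
\end{proposition}

\begin{proof}
Let $Z$, $Z_i$ and $W_i$ be as in Lemma~\ref{L:strata}.

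\medskip
\noindent{\bf Step 1:} We construct a spectrum which vanishes on the strata of type~(b).

By the real Nullstellensatz~\cite[Chapter 4]{BCR}, $-1$ is a sum of squares of regular functions on each such stratum. So for $d$ large, each of them has a morphism to the smooth projective quadric $R=\{x_0^2+\dots+x_d^2=0\}$. Let $K$ be the cofiber of $R_+\to\one$, and use the map $\one\to K$ to form
\[ \mathcal E=\operatorname{colim}\,(\one\to K\to K^{\wedge2}\to\cdots). \]
Since $R(\RR)=\emptyset$, the map $\one\to\mathcal E$ realizes to an equivalence. After pullback to a stratum of type (b), the map $R_+\to\one$ has a section. There $\one\to K$ is null, and so $\mathcal E$ pulls back to zero. Note also that $K^{\wedge c}$ is a finite extension of spectra $\Sigma^{e,0}(R^e)_+$ with $0\le e\le c$.

\medskip
\noindent{\bf Step 2:} We prove a vanishing statement.

We work with objects carrying a $C_2$-action, that is, in $\mathrm{Fun}(BC_2,\SH(\RR))$. Write $[\,\cdot\,,\cdot\,]^{C_2}$ for homotopy classes of maps there. This is $\pi_0$ of the homotopy fixed points of the underlying mapping spectrum. Put
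\[ T=X/(X\setminus Z),\qquad E=\bigl(\Aff^r/(\Aff^r\setminus0)\bigr)\wedge S^{j\sigma}\wedge\mathcal E . \]
Here $\tau$ acts by $-1$ on $\Aff^r$ and trivially on $\mathcal E$, $I$ and $\MGL$. The sphere $S^{j\sigma}$ is the ordinary representation sphere, viewed as a constant motivic space. If we forget the action, then $E\simeq\Sigma^{2r+j,r}\mathcal E$. We claim that
\begin{equation}\label{E:vanish}
[T,\ E\wedge I^{\wedge a}\wedge\MGL]^{C_2}=0\qquad\text{for }0\le a<j.
\end{equation}
The object $T$ has a finite equivariant filtration with quotients
\[ T_i=(X\setminus Z_{i+1})/(X\setminus Z_i), \]
so it suffices to prove~\eqref{E:vanish} for each $T_i$. By (M1), the underlying object of $T_i$ is a Thom space over $W_i$.

If $W_i$ is of type (b), the target pulls back to zero on $W_i$. By (M1) the underlying mapping spectrum is zero, and hence so are its homotopy fixed points.

If $W_i=W\sqcup\tau W$, then $T_i$ is the sum of two Thom spaces exchanged by $\tau$. So it is induced from $\Th(\nu)$, where $\nu$ is the normal bundle of $W$. The group in question is therefore the nonequivariant group
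\[ [\Th(\nu),\ \Sigma^{2r+j,r}\mathcal E\wedge I^{\wedge a}\wedge\MGL]. \]
By compactness, (M2) and Step 1, it vanishes provided that
\[ [\Th(\nu),\ \Sigma^{2q+j-a+e,\,q}(R^e)_+\wedge\MGL]=0\qquad\text{for all } q\in\ZZ,\ e\ge0. \]
By (M3) and the Thom isomorphism, this last group is
\[ \MGL^{2q'+j-a+e,\,q'}(W\times R^e),\qquad q'=q+e\dim R-\rank\nu . \]
It is zero by (M4), since $j-a+e>0$. This proves~\eqref{E:vanish}.

\medskip
\noindent{\bf Step 3:} We lift the Euler class.

The morphism $s$ induces an equivariant map $T\to\Aff^r/(\Aff^r\setminus0)$. Smashing it with $S^0\to S^{j\sigma}$ and $\one\to\mathcal E$ gives a map $T\to E$. By~\eqref{E:vanish} and the cofiber sequences
\[ I^{\wedge(a+1)}\to I^{\wedge a}\to I^{\wedge a}\wedge\MGL, \]
this map lifts equivariantly to $E\wedge I^{\wedge j}$.

Now precompose with $X_+\to T$ and apply real realization. The object $E$ becomes $S^{2\ell\sigma}$, and $I$ becomes the fiber $I_0$ of $S^0\to MO$. The map $X_+\to E$ factors through $\Aff^r_+$, so it becomes the standard map $F_+\to S^0\to S^{2\ell\sigma}$. We conclude that this map lifts equivariantly to $S^{2\ell\sigma}\wedge I_0^{\wedge j}$.

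Pass to homotopy orbits, and compose with the Thom class $(S^{2\ell\sigma})_{hC_2}\to\Sigma^{2\ell}ku$ of the complex representation $\ell(\sigma\otimes\CC)$. The standard map then gives $\xi^\ell$. So $\xi^\ell$ lifts to $\Sigma^{2\ell}ku\wedge I_0^{\wedge j}$. Finally, $S^0\to MO$ is injective in mod $2$ homology, so $I_0\to S^0$ is zero in mod $2$ homology. The K\"unneth theorem completes the proof.
\end{proof}

The next two lemmas show that for $\ell=2N-\alpha$ the Adams filtration of $\xi^\ell$ is less than $\alpha$.

\begin{lemma}\label{L:adams}
Let $\ell=2N-\alpha$. If $\xi^\ell$ has Adams filtration at least $\alpha$, then $\xi^\ell=0$.
\end{lemma}

\begin{proof}
Let $G$ be the Grassmannian of $2$-planes in $\CC^m$, and let $\pi:Y\to G$ send two lines to their span. Through $(P,P')\mapsto P-P'$, the space $Y$ is the $\RR P^2$-bundle of the rank three bundle of traceless Hermitian operators on these planes. So $\pi$ is an isomorphism in homology with coefficients in $\ZZ[1/2]$. Also, $H^*(Y;\FF_2)$ is free over $H^*(G;\FF_2)$ on $1,\omega,\omega^2$, where $\omega$ has degree one.

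Let $C$ be the fiber of the map of spectra $Y_+\to G_+$. Then $H^*(C;\FF_2)$ has a basis consisting of the classes $g\omega$ and $g\omega^2$, where $g$ runs over a homogeneous basis of $H^*(G;\FF_2)$. Since $G$ has only even cells, $Sq^1(g\omega)=g\omega^2$. Let $DC$ be the Spanier--Whitehead dual of $C$. It follows that $M=H^*(DC;\FF_2)$ is free over the exterior algebra on $Q_0=Sq^1$, and lies in degrees at least $2-4N$.

The homotopy groups of $ku\wedge DC$ are finite $2$-groups. The Adams spectral sequence converging to them~\cite[Part III, \S\S15--16]{Ad} has
\[ E_2^{p,t}=\Ext^{p,t}_{\Lambda(Q_0,Q_1)}(M,\FF_2)\cong\Ext^{p,t}_{\Lambda(Q_1)}(M/Q_0M,\FF_2), \]
where the isomorphism is change of rings. As $Q_1$ has degree three, this group is zero for $t<3p+2-4N$. On the line $t-p=-2\ell=2\alpha-4N$, it is therefore zero for all $p\ge\alpha$.

The restriction of $\xi^\ell$ to $C$ is an element of $\pi_{-2\ell}(ku\wedge DC)$ of filtration at least $\alpha$, so it is zero. Thus $\xi^\ell=\pi^*z$ for some $z\in ku^{2\ell}(G)$. The class $\xi$ is torsion, since it is pulled back from a finite dimensional real projective space. The map $\pi^*$ is a rational isomorphism and $ku^*(G)$ is torsion free. Hence $z=0$.
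\end{proof}

The following computation is a form of the nonembedding theorem of Atiyah and Hirzebruch for complex projective spaces~\cite{AH}. We include a proof of the form we need, using equivariant $K$-theory~\cite{Se}.

\begin{lemma}\label{L:K}
If $\ell\ge1$ and $\xi^\ell=0$, then $\ell\ge2N+1-\alpha$.
\end{lemma}

\begin{proof}
Let $\chi$ be the complex sign character of $C_2$. Passing to periodic $K$-theory, we find that $(1-\chi)^\ell=2^{\ell-1}(1-\chi)$ vanishes in $K_{C_2}(F)=K(Y)$.

Let $B=\CC P^N$, let $C_2$ exchange the factors of $B\times B$, and let $\Delta$ be the diagonal. For independent unit vectors $x,y$, the matrix $xx^*-yy^*$ has one positive and one negative eigenline. This gives an equivariant map $(B\times B)\setminus\Delta\to F$. So $2^{\ell-1}(1-\chi)$ vanishes outside a tubular neighborhood of $\Delta$. The normal bundle of $\Delta$ is $TB\otimes\chi$, and the Thom isomorphism gives
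\[ 2^{\ell-1}(1-\chi)=\Delta_!(a+b\chi)\quad\text{in }K_{C_2}(B\times B),\qquad\text{for some } a,b\in K(B). \]
Forgetting the action gives $\Delta_!(a+b)=0$. Pushing forward along a projection $B\times B\to B$ then gives $a+b=0$. Next restrict the displayed equation to $\Delta$, which multiplies $a+b\chi$ by $\sum_i(-\chi)^i\Lambda^iTB$, and put $\chi=-1$. We get
\[ 2^\ell=2a\sum_i\Lambda^iTB\quad\text{in } K(B)=\ZZ[\eta]/(\eta^{N+1}). \]
Here $1+\eta$ is the hyperplane bundle and $TB+1=(N+1)(1+\eta)$. Hence $2\sum_i\Lambda^iTB=(2+\eta)^{N+1}$, and $a=2^\ell(2+\eta)^{-N-1}$. The coefficient of $\eta^N$ in $a$ is $\pm2^{\ell-2N-1}\binom{2N}{N}$, and it must be an integer. The exact power of two dividing $\binom{2N}N$ is $2^\alpha$, so $\ell\ge2N+1-\alpha$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{T:lower}
If positive semidefinite operators $\{A_i\}_{i=1}^n$ do weak phase retrieval in $\CC^m$, then $n\ge4m-2-3\alpha$.
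\end{theorem}

\begin{proof}
Suppose not. After adding zero operators we may assume $n-1=4N-3\alpha$. By Lemma~\ref{L:admissible}, we may apply Proposition~\ref{P:filtration} with $r=4N-3\alpha$, $j=\alpha$ and $\ell=2N-\alpha$. Lemma~\ref{L:adams} then gives $\xi^\ell=0$, which contradicts Lemma~\ref{L:K}.
\end{proof}

\section{Upper Bounds for Weak Phase Retrieval}\label{s:upper}

In this section we construct $4N-\alpha$ vectors doing weak phase retrieval. We first find Hermitian forms whose ambiguities can be listed. We then approximate these forms by combinations of rank one forms, and show that no new ambiguities appear. Sampling polynomials was used for phase retrieval in~\cite{BH}. Savings of size $\alpha$ for forms of unrestricted rank go back to Milgram's bilinear maps~\cite{Mi}; see also~\cite{WX}.

Choose $\kappa$ with $2^\kappa\le N<2^{\kappa+1}$. Define real polynomials by
\[ \gamma_0(t)=t,\qquad\gamma_{j+1}=\gamma_j^2-2,\qquad\gamma=\gamma_\kappa . \]
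Let $V\cong\CC^m$ be the space of complex polynomials of degree at most $N$. Let $V_0$ be the subspace of those of degree at most $N-2^\kappa$. Note that $\deg h<\deg\gamma$ for $h\in V_0$.

Since $t^a\gamma_j^b$ is monic of degree $a+2^jb$, every polynomial $f$ has a unique expansion
\[ f=\sum_{0\le a<2^j}t^af_{j,a}(\gamma_j), \]
and $\deg f_{j,a}\le N_j:=\lfloor N/2^j\rfloor$ when $f\in V$. For real $t,z$ and $0\le j<\kappa$, define Hermitian forms on all polynomials by
\begin{align*}
H_t(f,g)&=f(t)\overline{g(t)},\\
H_{j,z}(f,g)&=i\sum_a\Bigl(f_{j,a}(z)\overline{g_{j,a}(-z)}-f_{j,a}(-z)\overline{g_{j,a}(z)}\Bigr).
\end{align*}
For $j<\kappa$, the polynomial $\gamma$ is an even real polynomial in $\gamma_j$. So each of these forms satisfies
\begin{equation}\label{E:selfadj}
H(\gamma f,g)=H(f,\gamma g).
\end{equation}

\begin{definition}
A pair $(f,g)$ of polynomials is {\bf null} if $\im H(f,g)=0$ for all the forms $H=H_t$ and $H=H_{j,z}$ above. A real $2$-plane in $V$ is {\bf special} if it equals $\spn_\RR\{h,\gamma h\}$ for some $0\ne h\in V_0$.
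\end{definition}

\begin{lemma}\label{L:null}
If $(f,g)$ is null and $g\ne0$, then $f=\rho(\gamma)g$ for a real rational function $\rho$. If moreover $f,g\in V$ are independent over $\RR$, then they span a special plane.
\end{lemma}

\begin{proof}
The forms $H_t$ show that $f/g$ is real on the real line. So it is a real rational function of $\gamma_0$. Suppose that $f=\rho(\gamma_j)g$ with $j<\kappa$. Clearing denominators and using the uniqueness of the expansion gives $f_{j,a}=\rho g_{j,a}$. Hence
\[ 0=\im H_{j,z}(f,g)=\bigl(\rho(z)-\rho(-z)\bigr)\,\re\sum_ag_{j,a}(z)\overline{g_{j,a}(-z)} . \]
Let $d=\max_a\deg g_{j,a}$ and let $c_a$ be the coefficient of $z^d$ in $g_{j,a}$. The coefficient of $z^{2d}$ in the last factor is $(-1)^d\sum_a|c_a|^2\ne0$. So $\rho$ is even, and $f/g$ is a real rational function of $\gamma_{j+1}$. Induction gives the first claim.

For the second claim, $\rho$ is not constant and $2^\kappa\deg\rho=\deg(f/g)\le N$. So $\rho(z)=(a+bz)/(c+dz)$ with real coefficients and $ad\ne bc$. Put $h=g/(c+d\gamma)$. Then $f=(a+b\gamma)h$, so $h,\gamma h$ is another real basis of $\spn_\RR\{f,g\}$. In particular $h,\gamma h\in V$, and hence $h\in V_0$.
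\end{proof}

Next we select finitely many of the forms. If $-2<b<2$, then the fiber $\gamma_{j+1}^{-1}(b)$ is the disjoint union of its two {\bf halves} $\gamma_j^{-1}(z)$ and $\gamma_j^{-1}(-z)$, where $z=\sqrt{b+2}\in(0,2)$. By induction, it consists of $2^{j+1}$ distinct real points. For $j<\kappa$, we attach the form $H_{j,z}$ to this fiber.

For each power $2^e$ in the binary expansion of $N$, choose such a fiber of $\gamma_{e+1}$, with the chosen fibers pairwise disjoint. Let $\Omega$ be their union together with one more real point, so that $|\Omega|=2N+1$. Consider the chosen fibers, the sets obtained from them by repeated halving, and the extra point. Those among these sets which have at most $2^\kappa$ elements will be called {\bf clusters}. Only the largest chosen fiber is excluded. Therefore:
\begin{itemize}
\item the maximal clusters partition $\Omega$ into $\alpha+2$ sets;
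\item $\gamma$ is constant and real on each cluster;
\item for $0\le j<\kappa$ there are exactly $N_j$ clusters of size $2^{j+1}$.
\end{itemize}
Let $\mathcal H$ consist of the forms $H_t$ with $t\in\Omega$, and the forms attached to the clusters with at least two points.

\begin{lemma}\label{L:sample}
Let $f,g,f',g'\in V$. If $\im\bigl(H(f,g)+H(f',g')\bigr)=0$ for all $H\in\mathcal H$, then the same holds for all the forms $H_t$ and $H_{j,z}$.
\end{lemma}

\begin{proof}
For $H=H_t$, the expression is a polynomial in $t$ of degree at most $2N$ with $2N+1$ roots. For $H=H_{j,z}$, it is an odd polynomial in $z$ of degree at most $2N_j$ with $N_j$ positive roots.
\end{proof}

For a set $\Phi$ of linear functionals on $V$, let $\mathcal S(\Phi)$ be the real span of the forms $\lambda(f)\overline{\lambda(g)}$ with $\lambda\in\Phi$. Fix a norm on the Hermitian forms on $V$.

\begin{lemma}\label{L:approx}
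For every $\epsilon>0$ there is a set $\Phi_\epsilon$ of at most $4N-\alpha$ linear functionals on $V$ so that:
\begin{enumerate}
\item every $H\in\mathcal H$ is within $\epsilon$ of $\mathcal S(\Phi_\epsilon)$;
\item $\im H'(h,\gamma h)=0$ for all $H'\in\mathcal S(\Phi_\epsilon)$ and $h\in V_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lagrange interpolation, the numbers $f_{j,a}(z)$ are linear combinations of the values of $f$ on $\gamma_j^{-1}(z)$ when $|z|<2$. So the form attached to a cluster $B$ with halves $B',B''$ is $\langle M_B(f|_B),g|_B\rangle$. Here $M_B$ is a Hermitian matrix on $\CC^B$ whose two diagonal blocks, indexed by $B'$ and $B''$, are zero. We extend matrices by zero to larger clusters. Let $\mathcal D_B$ be the space of real diagonal matrices on $\CC^B$.

We claim that for every cluster $B$ and every $\delta>0$ there is a unitary $U$ on $\CC^B$ with
\[ \operatorname{dist}\bigl(M_{B_1},\ \mathcal D_B+U^*\mathcal D_BU\bigr)<\delta\quad\text{for all clusters }B_1\subset B\text{ with }|B_1|\ge2 . \]
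This is trivial if $|B|=1$. Otherwise, take such unitaries $U',U''$ for the two halves by induction. Let $P',P''$ be the coordinate projections onto the halves, and put
\[ \Theta=P'M_BP''-P''M_BP',\qquad U=(U'\oplus U'')e^{\mu\Theta},\qquad\mu>0. \]
Since $\Theta$ is skew-Hermitian, $U$ is unitary. As $\mu\to0$ we have $U\to U'\oplus U''$, so the strict inequalities for $B_1\ne B$ persist for small $\mu$. Also,
\[ \frac{U^*P'U-P'}{\mu}=\frac{e^{-\mu\Theta}P'e^{\mu\Theta}-P'}{\mu}\longrightarrow P'\Theta-\Theta P'=M_B . \]
This proves the claim.

Apply the claim to each maximal cluster $B$. The space $\mathcal D_B+U^*\mathcal D_BU$ is spanned by the rank one forms coming from the coordinates of $y$ and of $Uy$, for $y\in\CC^B$. Both summands contain the identity, so $2|B|-1$ of these forms already span it. Compose the corresponding functionals with $f\mapsto f|_B$, and let $\Phi_\epsilon$ be the set of all functionals so obtained. Their number is at most
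\[ 2(2N+1)-(\alpha+2)=4N-\alpha . \]
The forms $H_t$ with $t\in\Omega$ lie in $\mathcal S(\Phi_\epsilon)$, so (1) holds when $\delta$ is small. Each $\lambda\in\Phi_\epsilon$ involves a single cluster, on which $\gamma$ is a real constant $b$. Thus $\lambda(\gamma h)=b\lambda(h)$, which gives (2).
\end{proof}

A perturbation of the measurements could create new ambiguities close to the old ones. The next proposition shows that property (2) prevents this.

\begin{proposition}\label{P:rigid}
Let $\epsilon$ be sufficiently small. If $f,g\in V$ are independent over $\RR$ and $\im\bigl(\lambda(f)\overline{\lambda(g)}\bigr)=0$ for all $\lambda\in\Phi_\epsilon$, then $f$ and $g$ span a special plane.
\end{proposition}

\begin{proof}
The imaginary part of a Hermitian form is real bilinear and alternating, so the hypothesis depends only on the plane. Suppose the statement fails. Then there are $\epsilon_\nu\to0$ and planes $E_\nu$, none special, so that $\im H'$ vanishes on $E_\nu$ for all $H'\in\mathcal S(\Phi_{\epsilon_\nu})$. For each $H\in\mathcal H$ choose $H^{(\nu)}\in\mathcal S(\Phi_{\epsilon_\nu})$ with $H^{(\nu)}\to H$.

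Passing to a subsequence, the $E_\nu$ converge to a plane $E$, and $\im H$ vanishes on $E$ for all $H\in\mathcal H$. By Lemmas~\ref{L:sample} and~\ref{L:null}, $E=\spn_\RR\{h,\gamma h\}$ with $0\ne h\in V_0$. Put
\[ \mathcal T=\bigl\{(h'+e_1,\ \gamma h'+e_2):\ h'\in V_0,\ e_1,e_2\in E\bigr\}\subset V^2, \]
and let $\mathcal N$ be a real complement of $\mathcal T$ in $V^2$. Consider the map
\[ GL_2(\RR)\times V_0\times\mathcal N\to V^2,\qquad \bigl(M,h',(p,q)\bigr)\mapsto(h'+p,\ \gamma h'+q)M . \]
Its derivative at $(\mathrm{Id},h,0)$ has image $\mathcal T+\mathcal N=V^2$, so it has a continuous local section through this point. Hence for large $\nu$, the plane $E_\nu$ has a basis $h_\nu+p_\nu,\ \gamma h_\nu+q_\nu$ with
\[ V_0\ni h_\nu\to h,\qquad \mathcal N\ni(p_\nu,q_\nu)\to0 . \]
Since $E_\nu$ is not special, $(p_\nu,q_\nu)\ne0$. Passing to a subsequence again, $(p_\nu,q_\nu)/\|(p_\nu,q_\nu)\|$ converges to a nonzero $(p,q)\in\mathcal N$.

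By Lemma~\ref{L:approx}(2), $\im H^{(\nu)}(h_\nu,\gamma h_\nu)=0$. Therefore
\[ \im\Bigl(H^{(\nu)}(p_\nu,\gamma h_\nu)+H^{(\nu)}(h_\nu,q_\nu)+H^{(\nu)}(p_\nu,q_\nu)\Bigr)=0 . \]
Dividing by $\|(p_\nu,q_\nu)\|$ and taking the limit gives
\[ \im\bigl(H(p,\gamma h)+H(h,q)\bigr)=0\quad\text{for all }H\in\mathcal H . \]
By Lemma~\ref{L:sample} and~\eqref{E:selfadj}, the pair $(\gamma p-q,h)$ is null. So $\gamma p-q=\rho(\gamma)h$ by Lemma~\ref{L:null}.

If $\rho=\rho_1/\rho_2$ in lowest terms, then $\rho_2(\gamma)$ divides $h$. Since $\deg h<\deg\gamma$, the denominator $\rho_2$ is constant. Also $\deg(\gamma p-q)\le N+2^\kappa<3\cdot2^\kappa$, so $\rho(z)=c_0+c_1z+c_2z^2$ with real coefficients. Put $h'=p-c_2\gamma h\in V$. Then
\[ \gamma h'=q+(c_0+c_1\gamma)h\in V, \]
so $h'\in V_0$. Thus $(p,q)=(h'+c_2\gamma h,\ \gamma h'-c_0h-c_1\gamma h)$ lies in $\mathcal T$, a contradiction.
\end{proof}

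It remains to choose coordinates in which the special planes do not affect the phases.

\begin{theorem}\label{T:upper}
For every $m\ge2$ there is a frame of at most $4m-4-\alpha$ vectors which does weak phase retrieval in $\CC^m$.
\end{theorem}

\begin{proof}
Since $V_0\cap\gamma V_0=\{0\}$, the polynomials
\[ t^a(1+i\gamma),\quad t^a(1-i\gamma),\qquad0\le a\le N-2^\kappa, \]
are linearly independent. Extend them to a basis of $V$, and use this basis to identify $V$ with $\CC^m$. Take $\Phi_\epsilon$ as in Proposition~\ref{P:rigid}, and write each of its functionals as $\langle\,\cdot\,,\phi\rangle$ with $\phi\in\CC^m$.

Suppose $|\lambda(x)|=|\lambda(y)|$ for all $\lambda\in\Phi_\epsilon$. Write $x=f+ig$ and $y=f-ig$ with $f,g\in V$. Then
\[ 4\im\bigl(\lambda(f)\overline{\lambda(g)}\bigr)=|\lambda(x)|^2-|\lambda(y)|^2=0 . \]
If $f,g$ are dependent over $\RR$, then $x=\beta f_0$ and $y=\bar\beta f_0$ for some $\beta\in\CC$ and $f_0\in V$, and we are done.

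Otherwise $f,g\in\spn_\RR\{h,\gamma h\}$ for some $h\in V_0$. The vectors $u=(1+i\gamma)h$ and $v=(1-i\gamma)h$ are disjointly supported in our basis. We can write $f=zu+\bar zv$ and $g=z'u+\overline{z'}v$ with $z,z'\in\CC$. With $\beta_1=z+iz'$ and $\beta_2=z-iz'$, this gives
\[ x=\beta_1u+\bar\beta_2v,\qquad y=\beta_2u+\bar\beta_1v . \]
If $\beta_1\beta_2=0$, then $x$ and $y$ are disjointly supported. If not, the ratios $\beta_1/\beta_2$ and $\bar\beta_2/\bar\beta_1$ have the same phase. In both cases $x$ and $y$ weakly have the same phase.
\end{proof}

Combining Theorems~\ref{T:CEHV}, \ref{T:lower} and~\ref{T:upper}, we obtain the result stated in the introduction.

\begin{corollary}\label{C:main}
For every $m\ge2$ we have
\[ 4m-2-3\alpha\le w(m)\le4m-4-\alpha . \]
If $m=2^k+1$, then the minimal number of vectors is $4m-5$ for weak phase retrieval and $4m-4$ for phase retrieval.
\end{corollary}

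\section{Illustrative Examples}\label{s:examples}

The frames of Theorem~\ref{T:upper} depend on small parameters which we have not computed. Here we give two constructions with no such parameters. The first has $4m-5$ vectors in every dimension, so it is minimal when $m=2^k+1$. Its proof bounds the rank of a matrix by counting entries on an outermost diagonal, a device used for phase retrieval in~\cite{HMW}.

\begin{example}\label{Ex:chirp}
Index the coordinates of $\CC^m$ by $a=0,\dots,N$, and take the vectors
\begin{align*}
\phi_z&=(z^a)_{a=0}^N, && z^{2N+1}=1,\\
\psi_z&=(e^{ia^2}z^a)_{a=0}^N, && z^{2N-1}=1,\ z\ne1 .
\end{align*}
There are $(2N+1)+(2N-2)=4m-5$ of them. We show that they do weak phase retrieval.

Let $x,y$ have the same measurements, and put $Q=xx^*-yy^*$. For $|z|=1$ we have
\[ \phi_z^*Q\phi_z=\sum_{|l|\le N}z^l\sum_aQ_{a,a+l},\qquad \psi_z^*Q\psi_z=\sum_{|l|\le N}z^le^{il^2}\sum_ae^{2ial}Q_{a,a+l}. \]
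The first trigonometric polynomial has $2N+1$ roots, so it is zero. In particular $\tr Q=0$ and $Q_{0,N}=0$. Hence the second has degree at most $N-1$ and no constant term. Its sum over the $(2N-1)$-th roots of unity is therefore zero, so it also vanishes at $z=1$. It now has $2N-1$ roots, so it is zero as well. Thus
\begin{equation}\label{E:diag}
\sum_aQ_{a,a+l}=\sum_ae^{2ial}Q_{a,a+l}=0\qquad\text{for }1\le l\le N .
\end{equation}

Suppose $Q$ is not diagonal, and let $l\ge1$ be largest with some $Q_{a,a+l}\ne0$. The submatrix $(Q_{a,b+l})_{0\le a,b\le N-l}$ is triangular and has rank at most two. So at most two of its diagonal entries $Q_{a,a+l}$ are nonzero. The numbers $e^{2ial}$ are distinct, because $\pi$ is irrational. Then~\eqref{E:diag} forces all these entries to vanish, a contradiction.

So $x_a\bar x_b=y_a\bar y_b$ for all $a\ne b$, and $x,y$ weakly have the same phase. This frame fails phase retrieval, since all standard basis vectors have the same measurements.
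\end{example}

Phase retrieval in $\CC^4$ requires eleven vectors~\cite{HK}. Our second example does weak phase retrieval with ten.

\begin{example}\label{Ex:C4}
Take the vectors
\[ (1,\ \zeta,\ \mu_\zeta,\ \mu_\zeta\zeta),\qquad\mu_\zeta=\frac{1+i|\zeta|^2}{1-i|\zeta|^2},\qquad\zeta\in\{0,\pm1,\pm2,\pm3,i,2i,3i\}. \]
Here $N=3$, $\kappa=1$ and $\gamma=t^2-2$. Identify $\CC^4$ with $V$ by the basis
\[ 1+it^2,\quad t(1+it^2),\quad 1-it^2,\quad t(1-it^2). \]
Up to nonzero factors, the inner products with our ten vectors are the functionals $f(0)$ and
\[ f(z),\qquad f(-z),\qquad f(z)+if(-z),\qquad z=1,2,3 . \]
The span of the associated rank one forms contains $H_t$ for seven values of $t$, and $H_{0,z}$ for three positive values of $z$. Suppose $f+ig$ and $f-ig$ have the same measurements. Counting roots as in Lemma~\ref{L:sample} shows that $(f,g)$ is null. By Lemma~\ref{L:null}, either $f,g$ are dependent over $\RR$, or they span $\spn_\RR\{h,t^2h\}$ with $\deg h\le1$. The proof of Theorem~\ref{T:upper}, with $t^2$ in place of $\gamma$, now shows that the two signals weakly have the same phase.
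\end{example}

\begin{remark}
Corollary~\ref{C:main} gives $w(2)=3$, $w(3)=7$, $w(5)=15$ and $w(9)=31$. By Theorem~\ref{T:dyadic}, these numbers cannot be lowered by using projections of higher rank. The first value left open is $w(4)$, which is $8$, $9$ or $10$.
\end{remark}

\end{document}
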